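# Importance Weights Can Steer an IWA Update to Any Nonexpansive Retraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance Weight Aware (IWA) updates follow the gradient flow of each loss, and they are usually regarded as approximate implicit/proximal updates. On a single example with the hinge loss, the two updates coincide. We ask what happens when a round contains several weighted examples. If the batch can be fitted exactly and the weights are large, the implicit update is the Euclidean projection onto the zero-loss set, whatever the relative weights are. We show that the IWA update can instead approximate **any nonexpansive retraction** onto this set, with one fixed batch, by changing only the importance weights. This characterizes, up to closure, how the limit of a convex gradient flow can depend on its starting point. For accuracy $\varepsilon$ on the unit ball of $\mathbb R^d$, the construction uses $O(d/\varepsilon^2)$ features. We prove that $\Omega(\varepsilon^{-1/3})$ features can be necessary already for $d=3$, even if every convex loss is allowed.

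## 1. Introduction

We consider online learning with convex losses. In round $t$, the learner holds a predictor $x_t$, receives a convex loss $\ell_t$, and moves to a new predictor $x_{t+1}$. A plain gradient step can move much too far when the loss carries a large importance weight, and there are two standard remedies. The implicit update with learning rate $\eta$ minimizes $\eta\ell_t(x)+\frac12\|x-x_t\|^2$. The Importance Weight Aware (IWA) update (Karampatziakis & Langford, 2011) follows the gradient flow of $\ell_t$ from $x_t$ for a time $\eta$.

These remedies look very similar. For a linear predictor on one example, Chen & Orabona (2023) interpret IWA as an approximate implicit update, through a dual function that governs the regret bound. For the hinge loss the two updates are identical, and with a large weight both project $x_t$ onto the half-space of predictors with zero loss.

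Now suppose that $\ell_t$ is a weighted sum of hinge losses, and that the set $C$ of predictors with zero loss is non-empty. With large weights, the implicit update is still the projection onto $C$. The IWA update also ends in $C$, but the point it reaches may depend on the relative weights. So, we ask:

*Which maps $x_t\mapsto x_{t+1}$ can be obtained by choosing the importance weights?*

Two restrictions are immediate. The map must fix every point of $C$, and it cannot increase distances. In other words, it must be a *nonexpansive retraction* onto $C$.

**Contributions.** We prove that there is no other restriction, provided that the examples may have extra features, on which the predictor starts and ends at zero. More precisely, for every polyhedron $C$ and every accuracy there is one batch whose weightings approximate all the nonexpansive retractions onto $C$ (Theorem 3.1). On those same weighted losses, the implicit update is exactly the projection. As a consequence, we characterize the closure of the limit maps of convex gradient flows with a given set of minimizers (Corollary 3.2).

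We then show that the number of extra features must grow polynomially in $1/\varepsilon$ (Theorem 4.1). The reason is that four prescribed starting and ending points can force the average of their trajectories to have nearly orthogonal increments.

**Related Work.** Importance weights are known to have no asymptotic effect on gradient descent for linear models that fit the data with the squared or logistic loss (Byrd & Lipton, 2019; Xu et al., 2021; Zhai et al., 2023). Losses with polynomial tails restore an effect (Wang et al., 2022).

For general convex losses, Suggala et al. (2018) and Dauber et al. (2020) give examples where gradient methods miss the nearest minimizer, and Wu et al. (2025) bound the distance between the gradient and proximal paths. Durand-Cartagena & Lemenant (2019) give conditions under which one curve is a convex gradient trajectory. Bolte & Pauwels (2022) build convex functions from nested sublevel sets. To our knowledge, the possible maps from starting points to limits have not been determined before.

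The closest universality results are those of Goujon (2026) and Murari et al. (2026). They approximate vector-valued 1-Lipschitz maps by deep networks, in the first case through a chain of proximal maps. There, each step may use a new function. Here, a single function must drive the whole motion while keeping a prescribed set of minimizers.

## 2. Definitions and Tools

All norms are Euclidean, and $B$ is the closed unit ball of $\mathbb R^d$. For $D\ge d$, we identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subseteq\mathbb R^D$. We write $\Pi_C$ for the projection onto a non-empty closed convex set $C$.

A map is *nonexpansive* if it is 1-Lipschitz. A *retraction* onto $C$ is a map $R:\mathbb R^d\to C$ that fixes every point of $C$. Any nonexpansive map from a set $A\supseteq C$ into $C$ that fixes $C$ extends to a nonexpansive retraction: extend it by the theorem of Kirszbraun (1934), and compose with $\Pi_C$.

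We use the following classical result.

**Theorem 2.1** (Brézis, 1973; Bruck, 1975). *Let $\ell:\mathbb R^D\to\mathbb R$ be convex. For each $x$, there is a unique locally absolutely continuous curve $x(t)=S^\ell_t(x)$, $t\geq0$, with $x(0)=x$ and $x'(t)\in-\partial\ell(x(t))$ for almost every $t$. Moreover:*

*(a) The maps $S_t^\ell$ are nonexpansive, fix the minimizers of $\ell$, and satisfy $S^\ell_{t+s}=S_t^\ell\circ S_s^\ell$.*

*(b) The function $t\mapsto\ell(x(t))$ is non-increasing.*

*(c) If $\ell$ has a minimizer, then $x(t)$ converges to a minimizer $S_\infty^\ell(x)$.*

By (a), the distance from $x(t)$ to any minimizer is non-increasing.

We also need a perturbation bound. If an absolutely continuous curve $p$ satisfies $\operatorname{dist}(-p'(t),\partial\ell(p(t)))\le\delta$ for almost every $t\in[0,\tau]$, then
$$\|S_\tau^\ell(p(0))-p(\tau)\|\le\delta\tau. \tag{1}$$
Indeed, for $x(t)=S^\ell_t(p(0))$, the monotonicity of $\partial\ell$ gives $\frac12\frac{d}{dt}\|x-p\|^2\le\delta\|x-p\|$.

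### 2.1 IWA and Implicit Updates on a Batch

A *batch* is a finite list of examples $(q_k,b_k)$. Here $q_k\in\mathbb R^D$ is a unit feature vector, with the label absorbed in its sign, and $b_k\in\mathbb R$ is a target margin. The usual margin $1$ is treated in Section 3.1. We identify an example with the half-space $H_k=\{x:\langle q_k,x\rangle\ge b_k\}$. Given importance weights $h_k>0$, the loss is
$$\ell_h(x)\triangleq\sum_k h_k\max(b_k-\langle q_k,x\rangle,0)=\sum_k h_k\operatorname{dist}(x,H_k).$$
Its *zero-loss set* $\bigcap_kH_k$ does not depend on the weights.

The IWA update with learning rate $\eta$ is $S_\eta^{\ell_h}$. The implicit update is
$$\operatorname{Prox}_{\eta\ell_h}(x)\triangleq\operatorname*{argmin}_u\ \eta\ell_h(u)+\tfrac12\|u-x\|^2.$$
For both updates, multiplying all the weights by a constant is the same as multiplying $\eta$ by it.

## 3. IWA Updates with Large Importance Weights

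By Theorem 2.1, $S_\infty^{\ell_h}$ is a nonexpansive retraction onto the zero-loss set whenever this set is non-empty. Our main result is a converse.

**Theorem 3.1.** *Let $C\subseteq\mathbb R^d$ be a polyhedron containing $0$, and let $\varepsilon\in(0,1)$. There is a batch in dimension $D=O(d/\varepsilon^2)$, with zero-loss set $C$, that has the following property. For every nonexpansive retraction $R:\mathbb R^d\to C$, there are positive weights $h$ such that, for all $x\in B$ and all $\eta\ge1$,*
$$\|S_\eta^{\ell_h}(x)-R(x)\|\le\varepsilon\qquad\text{and}\qquad\operatorname{Prox}_{\eta\ell_h}(x)=\Pi_C(x).$$

By translating and rescaling, $B$ can be replaced by any ball centered in $C$, with $\varepsilon$ measured relative to its radius.

**Corollary 3.2.** *Let $C\subseteq\mathbb R^d$ be non-empty, closed, and convex. Consider the restrictions to $\mathbb R^d$ of the maps $S^\ell_\infty$, over all $D\ge d$ and all convex $\ell:\mathbb R^D\to\mathbb R$ whose set of minimizers is $C$. Their closure under locally uniform convergence is exactly the set of nonexpansive retractions onto $C$.*

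The proof rests on three lemmas. The first one designs the trajectories, the second one produces the examples, and the third one sets the weights.

For the first lemma, recall that a gradient flow moves along an inward normal of its current sublevel set. We therefore look for curves from $x$ to $R(x)$ whose velocities are inward normals to the convex hull of $C$ and of the *future of all the curves*. We borrow two ingredients: the semicircular "leapfrog" motion from the Kneser–Poulsen literature (see Bezdek & Connelly, 2002), and a chain of quarter circles as in Hundal (2004).

Semicircles alone are not enough. For two curves we need two inner products to be non-negative, while nonexpansiveness only controls their sum. We add a rotating vector that splits this sum equally. To make the added vector small, we divide the predictor into $N$ blocks and move one block at a time.

**Lemma 3.3.** *Let $C\subseteq\mathbb R^d$ be closed and convex with $0\in C$. Let $N\ge1$ and $D=2dN+(2d+3)(N+1)$. For every nonexpansive retraction $R$ onto $C$, there are continuous curves $X_x:[0,N\pi/2]\to\mathbb R^D$, $x\in B$, smooth on each interval $[(k-1)\pi/2,k\pi/2]$, such that:*

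*(a) $\|X_x(0)-x\|\le6/\sqrt N$ and $\|X_x(N\pi/2)-R(x)\|\le6/\sqrt N$.*

*(b) For every $t>0$, with $X_x'$ the left derivative,*
$$\langle X_x'(t),P-X_x(t)\rangle\ge0\quad\text{for all }P\in C\cup\{X_{\tilde x}(s):\tilde x\in B,\ s\ge t\}. \tag{2}$$

*Proof.* For $x\in B$, set
$$y=R(x),\qquad z=x-y,\qquad\mu=\frac{x+y}2,\qquad w=\big(z+i\mu,\ 1+i\langle z,\mu\rangle\big)\in\mathbb C^{d+1}.$$
We regard $\mathbb C^{d+1}$ as $\mathbb R^{2d+2}$ with its real inner product. Since $R(0)=0$, we have $\|y\|\le\|x\|\le1$. Hence $\|z\|^2+4\|\mu\|^2\le4$ and $0\le\langle z,\mu\rangle\le\frac12$, which give $\|w\|^2\le6$.

Tildes denote the same quantities for a second point $\tilde x\in B$. Expanding the inner product gives $\langle iw,\tilde w\rangle=-\langle z+\tilde z,\mu-\tilde\mu\rangle$. Therefore
$$2\langle z,\mu-\tilde\mu\rangle+\langle iw,\tilde w\rangle=\langle z-\tilde z,\mu-\tilde\mu\rangle=\tfrac12\big(\|x-\tilde x\|^2-\|y-\tilde y\|^2\big)\ge0. \tag{3}$$

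The motion has $N$ stages, and in the rest of this proof $t,s\in[0,\pi/2]$ are times within a stage. Let $f_1,\dots,f_{N+1}$ be the standard basis of $\mathbb R^{N+1}$. For stage $k$, define
$$\xi_x(t)=\big(\mu+\tfrac12z\cos2t,\ \tfrac12z\sin2t\big)\in\mathbb R^{2d},$$
$$c_k(t)=f_k\cos t+f_{k+1}\sin t,\qquad\alpha_k(t)=\tfrac12(k-1+\sin^2t),$$
$$\zeta_{x,k}(t)=\big(5,\ e^{i\alpha_k(t)}w\big)\otimes c_k(t)\in\mathbb R^{2d+3}\otimes\mathbb R^{N+1}.$$
The semicircle $\xi_x$ goes from $(x,0)$ to $(y,0)$. The position of $X_x$ at time $t$ of stage $k$ is
$$\frac1{\sqrt N}\Big(\underbrace{(y,0),\dots,(y,0)}_{k-1},\ \xi_x(t),\ \underbrace{(x,0),\dots,(x,0)}_{N-k};\ \zeta_{x,k}(t)\Big).$$
The stages join continuously.

The map $u\mapsto N^{-1/2}((u,0),\dots,(u,0);0)$ is a linear isometry that does not depend on $R$. After an orthogonal change of coordinates, it is the inclusion $\mathbb R^d\subseteq\mathbb R^D$. Since $\|\zeta_{x,k}(t)\|^2=25+\|w\|^2<36$, part (a) follows.

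For (b), note that only the $k$-th block and the vector $\zeta$ move during stage $k$. So, $N$ times the inner product in (2) is the sum of two contributions. For the block, we have
$$\langle\xi_x'(t),(u,0)-\xi_x(t)\rangle=\sin2t\,\langle z,\mu-u\rangle\ge0,\qquad u\in C, \tag{4}$$
because $2\langle z,\mu-u\rangle=\|x-u\|^2-\|R(x)-R(u)\|^2$. We also have
$$\langle\xi_x'(t),\xi_{\tilde x}(s)-\xi_x(t)\rangle=\sin2t\,\langle z,\mu-\tilde\mu\rangle+\tfrac12\langle z,\tilde z\rangle\sin2(s-t). \tag{5}$$
The vector $\zeta_{x,k}$ has constant norm, so it is orthogonal to its derivative. With $\Delta=\alpha_l(s)-\alpha_k(t)$, this gives
$$\begin{aligned}\langle\zeta_{x,k}'(t),\zeta_{\tilde x,l}(s)-\zeta_{x,k}(t)\rangle={}&\sin t\cos t\,\langle iw,e^{i\Delta}\tilde w\rangle\,\langle c_k(t),c_l(s)\rangle\\&+\big(25+\langle w,e^{i\Delta}\tilde w\rangle\big)\langle c_k'(t),c_l(s)\rangle.\end{aligned} \tag{6}$$

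**Case 1: $P\in C$, or $P$ belongs to a stage $l\ge k+2$.** The $k$-th block of $\sqrt N P$ is $(u,0)$ for some $u\in C$, so (4) applies. The contribution of $\zeta$ is zero.

**Case 2: $P$ belongs to stage $k+1$, at time $s$.** Again (4) applies. The two inner products involving $c$ in (6) are $\sin t\cos s$ and $\cos t\cos s$. So, (6) is at least $(25-6-6)\cos t\cos s\ge0$.

**Case 3: $P$ belongs to stage $k$, at time $s=t+\tau$ with $\tau\ge0$.** The two inner products involving $c$ are $\cos\tau$ and $\sin\tau$. Moreover, $0\le\Delta=\frac12\sin(s+t)\sin\tau\le\frac12\sin\tau$, and hence
$$|e^{i\Delta}\cos\tau-1|\le1-\cos\tau+\Delta\le\tfrac32\sin\tau.$$
It follows that (6) is at least $\sin t\cos t\,\langle iw,\tilde w\rangle+(19-\frac92)\sin\tau$. Since $|\langle z,\tilde z\rangle|\le4$, the quantity (5) is at least $2\sin t\cos t\,\langle z,\mu-\tilde\mu\rangle-4\sin\tau$. Their sum is non-negative by (3). ∎

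The next lemma replaces a projection onto a convex set by projections onto half-spaces, without ever leaving a half-space that was already used.

**Lemma 3.4.** *Let $Q\subseteq\mathbb R^D$ be non-empty, closed, and convex. Let $a_1,\dots,a_m\in\mathbb R^D$ and $\gamma>0$. There is a finite list of half-spaces containing $Q$ with the following property. When any $a_j$ is projected onto them in order, it moves monotonically along the segment from $a_j$ to $\Pi_Q(a_j)$, remains in all the half-spaces already used, and ends within $\gamma$ of $\Pi_Q(a_j)$.*

*Proof.* Points of $Q$ never move, so we ignore them. Write the current position of point $j$ as $\Pi_Q(a_j)+r_j\nu_j$, where $\nu_j$ is the unit vector in the direction of $a_j-\Pi_Q(a_j)$. Choose $\kappa\in(0,1)$ such that $\langle\nu_j,\nu_l\rangle\le\kappa$ whenever $\nu_j\ne\nu_l$.

As long as $r=\max_jr_j$ exceeds $\gamma$, pick $j$ with $r_j=r$ and append
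$$H=\{u:\langle\nu_j,u-\Pi_Q(a_j)\rangle\le\kappa r\}\supseteq Q.$$
We have $\langle\nu_j,\Pi_Q(a_l)-\Pi_Q(a_j)\rangle\le0$, with equality if $\nu_l=\nu_j$. Thus, a point with $\nu_l\ne\nu_j$ is already in $H$. For a point with $\nu_l=\nu_j$, the projection replaces $r_l$ by $\min(r_l,\kappa r)$.

Each step multiplies some $r_j>\gamma$ by $\kappa$, so the process ends. After a step, $H$ contains both the current position of point $l$ and $\Pi_Q(a_l)$. By convexity, it contains all its later positions. ∎

Given an ordered list of half-spaces $H_1,\dots,H_n$, a *route* from $p$ to $\bar p$ is a sequence $p_1,\dots,p_n$ such that both $p_k$ and $p_k^+\triangleq\Pi_{H_k}(p_k)$ belong to $H_1\cap\dots\cap H_{k-1}$. With $p_0^+=p$ and $p_{n+1}=\bar p$, its *error* and *length* are
$$E=\sum_{k=0}^n\|p_k^+-p_{k+1}\|,\qquad L=\sum_{k=1}^n\|p_k-p_k^+\|.$$
Rapidly decreasing weights make the IWA update follow any route.

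**Lemma 3.5.** *Let $f$ be convex and $G$-Lipschitz, let $\Lambda\ge1$, and set*
$$\ell=f+\sum_{k=1}^nh_k\operatorname{dist}(\cdot,H_k),\qquad h_k=\Lambda^{n+1-k}.$$
*If there is a route from $p$ to $\bar p$ with error $E$ and length $L$, then for some $T\le L/\Lambda$,*
$$\|S_T^\ell(p)-\bar p\|\le E+(n+G)L/\Lambda.$$

*Proof.* Travel from $p_k$ to $p_k^+$ in a straight line at speed $h_k$. This takes a time $\tau_k=\|p_k-p_k^+\|/h_k$, and the velocity is minus the gradient of $h_k\operatorname{dist}(\cdot,H_k)$.

The segment lies in every earlier half-space, so $0$ is a subgradient of every earlier term. The later terms and $f$ together have Lipschitz constant at most $\sum_{l>k}h_l+G\le(n+G)h_k/\Lambda$. By (1),
$$\|S_{\tau_k}^\ell(p_k)-p_k^+\|\le(n+G)\|p_k-p_k^+\|/\Lambda.$$
Set $T=\sum_k\tau_k$, and add these errors to $E$ using Theorem 2.1(a). ∎

It remains to put the three lemmas together.

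*Proof of Theorem 3.1.* Take $N=\lceil(60/\varepsilon)^2\rceil$ and $D$ as in Lemma 3.3. Fix a finite $\varepsilon/10$-net $B_0\subseteq B$.

First, fix one retraction $R$. We construct a list of half-spaces containing $C$ that has, for each $x\in B_0$, a route from $x$ to $R(x)$ with error at most $2\varepsilon/5$. For an integer $K$, let $\delta=\pi/(2K)$ and $t_j=j\delta$, $j=0,\dots,KN$. Define the decreasing sets
$$Q_j=\overline{\operatorname{conv}}\big(C\cup\{X_x(s):x\in B_0,\ s\ge t_j\}\big).$$
For $j\ge1$, (2) says that the projection of $X_x(t_j)-\delta X_x'(t_j)$ onto $Q_j$ is $X_x(t_j)$. By Taylor's formula and the nonexpansiveness of projections,
$$\|\Pi_{Q_j}(X_x(t_{j-1}))-X_x(t_j)\|\le M\delta^2,$$
where $M$ does not depend on $K$.

For each $j\geq1$, apply Lemma 3.4 to $Q_j$ and the points $X_x(t_{j-1})$, $x\in B_0$. Concatenate the resulting lists. The positions visited in the $j$-th list lie in $Q_{j-1}$, which is contained in every half-space of the earlier lists. Hence, for each $x\in B_0$, these positions form a route from $x$ to $R(x)$ with error at most
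$$12/\sqrt N+KN(M\delta^2+\gamma).$$
This is at most $2\varepsilon/5$ if we take $K$ large and then $\gamma$ small.

Next, we build the batch. By the Arzelà–Ascoli theorem, there are finitely many nonexpansive retractions $R_1,\dots,R_m$ such that every other one is within $\varepsilon/5$ of some $R_j$ on $B$. The batch consists of their $m$ lists, together with finitely many half-spaces of $\mathbb R^D$ whose intersection is $C$. Its zero-loss set is $C$.

Given $R$, choose such an $R_j$. Give its list the weights of Lemma 3.5. Give weight $1$ to all the other examples, and let $f$ be the sum of their losses. For $\Lambda$ large enough, the flow from each $x\in B_0$ comes within $3\varepsilon/5$ of $R_j(x)$ by time $1$. It stays within this distance afterwards, because $R_j(x)$ is a minimizer. Passing from $B_0$ to $B$ costs $2\cdot\varepsilon/10$, and passing from $R_j$ to $R$ costs $\varepsilon/5$. This proves the first claim.

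Finally, the error bound of Hoffman (1952) gives a constant $\lambda\geq1$ such that $\operatorname{dist}(\cdot,C)\le\lambda\sum_k\operatorname{dist}(\cdot,H_k)$. Multiply all the weights by $\lambda$, which preserves the first claim. For $x\in B$ and $u\in\mathbb R^D$, let $d_x\le1$ and $d_u$ be their distances to $C$. Then
$$\eta\ell_h(u)+\tfrac12\|u-x\|^2\ge d_xd_u+\tfrac12(d_x-d_u)^2\ge\tfrac12d_x^2.$$
Equality holds at $u=\Pi_C(x)$, which proves the second claim. ∎

*Proof of Corollary 3.2.* Each of the maps is a nonexpansive retraction by Theorem 2.1, and this property passes to limits. Conversely, the proof of the first claim of Theorem 3.1 used that $C$ is a polyhedron only to write it as a finite intersection of half-spaces. For a general $C$, replace those examples by the term $\operatorname{dist}(\cdot,C)$. Let $\eta\to\infty$, and apply the result on larger and larger balls with errors tending to zero. ∎

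### 3.1 Examples of Zero-Loss Sets and IWA Updates

**Affine sets.** For a nonexpansive retraction, $\|x-u\|^2-\|R(x)-u\|^2$ is a non-negative affine function of $u\in C$. If $C$ is affine, this function is constant, and so $R=\Pi_C$. This agrees with the known irrelevance of the weights for the squared loss.

If $C$ is not affine, then $\Pi_C\circ(2\Pi_C-I)$ is a different nonexpansive retraction. Indeed, let $\nu\neq0$ be an outer normal at a relative boundary point $p$, parallel to the affine hull of $C$. The two maps send $p+\nu$ to $p$ and to $\Pi_C(p-\nu)\ne p$, respectively. Thus, a polyhedral zero-loss set makes the limit independent of the weights for every batch exactly when it is affine.

**The non-negative orthant.** The implicit update replaces each coordinate by its positive part. On the same weighted batch, the IWA update can approximate the coordinate-wise absolute value.

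**Arbitrary nonexpansive maps.** Let $\Phi:B\to\mathbb R^d$ be nonexpansive, and let $A\supseteq\Phi(B)$ be a cube of diameter $r>0$. Set $C=A\times\{0\}\subseteq\mathbb R^{d+1}$. The map that sends $(x,r)$ to $(\Phi(x),0)$ and fixes $C$ is nonexpansive, so it extends to a nonexpansive retraction. Hence, a single IWA update can approximate $\Phi$ on the first $d$ coordinates. For example, it can send each $x\in B$ close to $-x$.

**Unit margins and logistic loss.** For a fixed $\eta$, the approximation of $R$ carries over to the usual classification losses. Start at $(x,r)\in\mathbb R^{D+1}$, and use the features $(q_k,(1-b_k)/r)$ with margin $1$. The curve $(S_t^{\ell_h}(x),r)$ satisfies the hypothesis of (1) for the new loss, with $\delta=\sum_kh_k|1-b_k|/r$. This tends to zero as $r\to\infty$.

For the logistic loss, replace $\max(v,0)$ by $\lambda^{-1}\ln(1+e^{\lambda v})$, which converges uniformly as $\lambda\to\infty$. The subgradient inequality gives $\|S_\eta^\ell(x)-S_\eta^{\tilde\ell}(x)\|^2\le4\eta\sup|\ell-\tilde\ell|$, so the updates converge too. The offsets are then removed in the same way, using the features $\lambda(q_k,-b_k/r)$ and the weights $h_k/\lambda$.

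## 4. Extra Features Are Necessary

The curves of Lemma 3.3 move through many mutually orthogonal blocks. We now show that a motion of this kind can be unavoidable, for every convex loss and every learning rate.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For every $\varepsilon\in(0,1/16]$, there are a polyhedral cone $C\subseteq\mathbb R^3$, a nonexpansive retraction $R$ onto $C$, and four points $x_1,\dots,x_4$ in the unit ball such that, if a convex $\ell:\mathbb R^D\to\mathbb R$ is minimized at every point of $C$ and*
$$\|S_\eta^\ell(x_k)-R(x_k)\|\le\varepsilon,\qquad k=1,\dots,4,$$
*for some $\eta\in(0,\infty]$, then $D\ge c\,\varepsilon^{-1/3}$.*

The four points form a square, which $R$ lowers and slightly rotates. We will show that the *squared* distance between two positions of its center is nearly proportional to the angle turned between them. By Pythagoras' theorem, the increments of the center are then nearly orthogonal.

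*Proof.* Let $\beta=\varepsilon^{1/4}$, $e=(0,0,1)$, and $a_k=(\cos\frac{k\pi}2,\sin\frac{k\pi}2,0)$, with indices modulo $4$. Define
$$z_k=\beta e+\beta^2a_{k+1},\qquad x_k=\frac{a_k+z_k}2,\qquad y_k=\frac{a_k-z_k}2,$$
and $C=\{u\in\mathbb R^3:\langle z_k,u\rangle\le0\text{ for all }k\}$. Each $y_j$ belongs to $C$, because
$$2\langle z_k,y_j\rangle=\beta^2\big(\langle a_{k+1},a_j\rangle-1-\beta^2\langle a_k,a_j\rangle\big)\le0.$$
Since $\langle z_j,a_k\rangle=-\langle a_j,z_k\rangle$, we have $\langle x_j,x_k\rangle=\langle y_j,y_k\rangle$ for all $j,k$. Hence $\|x_j-x_k\|=\|y_j-y_k\|$, and $\|x_k-u\|^2-\|y_k-u\|^2=-2\langle z_k,u\rangle\ge0$ for $u\in C$. So, there is a nonexpansive retraction with $R(x_k)=y_k$.

Let $X_k(t)=S_t^\ell(x_k)$ for $t\in[0,\eta]$. From now on, $O(\cdot)$ hides only absolute constants.

**Step 1: two directions are frozen on each trajectory.** For $u\in C$ and $\lambda>0$, the function $\|X_k(t)-\lambda u\|^2$ is non-increasing in $t$. Letting $\lambda\to\infty$ shows that $\langle X_k(t),u\rangle$ is non-decreasing.

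The vectors $u_\pm=a_{k+1}\pm a_k-\beta e$ belong to $C$, have norm at most $2$, and are orthogonal to $z_k=x_k-y_k$. Therefore
$$0\le\langle X_k(t)-x_k,u_\pm\rangle\le\langle X_k(\eta)-y_k,u_\pm\rangle\le2\varepsilon.$$
Using $a_k=\frac12(u_+-u_-)$ and $x_{k-1}=-\frac{1-\beta^2}4u_+-\frac{1+\beta^2}4u_-$, we obtain
$$|\langle X_k(t)-x_k,a_k\rangle|\le\varepsilon,\qquad|\langle X_k(t)-x_k,x_{k-1}\rangle|\le\varepsilon. \tag{7}$$

**Step 2: a function of two times is nearly constant.** For $0\le t\le s\le\eta$, let
$$F(t,s)=\sum_k\|X_k(t)-X_{k+1}(s)\|^2.$$
The subgradient inequality and Theorem 2.1(b) give, for almost every $t\le s$,
$$\tfrac12\partial_tF(t,s)\le\sum_k\ell(X_{k+1}(s))-\sum_k\ell(X_k(t))\le0.$$
Together with nonexpansiveness, this yields
$$F(\eta,\eta)\le F(s,s)\le F(t,s)\le F(0,s).$$

We have $\|x_k-x_{k+1}\|^2=\|y_k-y_{k+1}\|^2=(1+\varepsilon)/2$. So, $F(0,0)=2+2\varepsilon$ and $F(\eta,\eta)\ge F(0,0)-16\varepsilon$. Moreover, $\|X_k(s)\|\le\|x_k\|$ because $0\in C$. Expanding the squares and using (7), we get $F(0,s)\le F(0,0)+8\varepsilon$. Hence
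$$F(t,s)=2+O(\varepsilon),\qquad0\le t\le s\le\eta. \tag{8}$$

**Step 3: the motion of the center.** Write $X_k=\bar X+\frac12a_k+r_k$, where $\bar X=\frac14\sum_kX_k$, so that $\sum_kr_k=0$. Define
$$\rho=\sum_k\langle a_k,r_k\rangle=\sum_k\langle a_k,X_k-x_k\rangle,\qquad\theta=\sum_k\langle a_{k+1},r_k\rangle=\sum_k\langle a_{k+1},X_k\rangle.$$
By (7), $|\rho(t)|\le4\varepsilon$. The quantity
$$\tfrac14\sum_{j<k}\|X_j-X_k\|^2=\sum_k\|X_k-\bar X\|^2=1+\rho+\sum_k\|r_k\|^2$$
is non-increasing and starts at $1+\varepsilon$. Thus $\sum_k\|r_k(t)\|^2\le5\varepsilon$.

Now expand $F$, using $a_{k-1}=-a_{k+1}$:
$$F(t,s)=4\|\bar X(t)-\bar X(s)\|^2+2+\rho(t)+\rho(s)-\theta(t)+\theta(s)+\sum_k\|r_k(t)-r_{k+1}(s)\|^2.$$
Comparing with (8), we conclude that
$$4\|\bar X(t)-\bar X(s)\|^2=\theta(t)-\theta(s)+O(\varepsilon),\qquad t\le s. \tag{9}$$

**Step 4: counting dimensions.** We finish with the standard rank argument for perturbed identity matrices (see, e.g., Alon, 2009). The function $\theta$ is continuous, with $\theta(0)=2\beta^2$ and $\theta(\eta)\le-2\beta^2+4\varepsilon<0$. For $j=0,\dots,2D$, let $t_j$ be the first time at which $\theta=\beta^2(2-j/D)$, and let $P_j=2\bar X(t_j)$. By (9),
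$$\|P_j-P_l\|^2=\frac{\beta^2}D|j-l|+O(\varepsilon).$$
By polarization, the Gram matrix of the $2D$ increments $P_j-P_{j-1}$ equals $\frac{\beta^2}DI+W$, where every entry of $W$ is $O(\varepsilon)$.

This Gram matrix has rank at most $D$. So, $W$ has the eigenvalue $-\beta^2/D$ with multiplicity at least $D$, and its Frobenius norm satisfies
$$\frac\varepsilon D=D\cdot\frac{\beta^4}{D^2}\le\|W\|_F^2=O(D^2\varepsilon^2).$$
Therefore $D^3=\Omega(1/\varepsilon)$. ∎

## 5. Conclusion

IWA and implicit updates agree on one hinge-loss example, but they can behave very differently on a batch. With large weights, the implicit update depends only on the zero-loss set. On a suitable batch, the weights alone can bring the IWA update close to any nonexpansive retraction onto that set.

For fixed $d\ge3$, the worst-case number of features needed for accuracy $\varepsilon$ lies between $\Omega(\varepsilon^{-1/3})$ and $O(\varepsilon^{-2})$. We have not determined the exact exponent. Our construction also uses very many examples and very unequal weights, and it remains open what can be obtained when either is limited.

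## References

Alon, N. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 2009.

Bezdek, K. and Connelly, R. Pushing disks apart: the Kneser–Poulsen conjecture in the plane. *J. Reine Angew. Math.*, 2002.

Bolte, J. and Pauwels, E. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 2022.

Brézis, H. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

Bruck, R. E. Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. *J. Functional Analysis*, 1975.

Byrd, J. and Lipton, Z. What is the effect of importance weighting in deep learning? *ICML*, 2019.

Chen, K. and Orabona, F. Implicit interpretation of importance weight aware updates. arXiv:2307.11955, 2023.

Dauber, A., Feder, M., Koren, T., and Livni, R. Can implicit bias explain generalization? Stochastic convex optimization as a case study. *NeurIPS*, 2020.

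Durand-Cartagena, E. and Lemenant, A. Self-contracted curves are gradient flows of convex functions. *Proc. Amer. Math. Soc.*, 2019.

Goujon, A. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.

Hoffman, A. J. On approximate solutions of systems of linear inequalities. *J. Research of the National Bureau of Standards*, 1952.

Hundal, H. S. An alternating projection that does not converge in norm. *Nonlinear Analysis*, 2004.

Karampatziakis, N. and Langford, J. Online importance weight aware updates. *UAI*, 2011.

Kirszbraun, M. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 1934.

Murari, D., Furuya, T., and Schönlieb, C.-B. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.

Suggala, A., Prasad, A., and Ravikumar, P. Connecting optimization and regularization paths. *NeurIPS*, 2018.

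Wang, K. A., Chatterji, N. S., Haque, S., and Hashimoto, T. Is importance weighting incompatible with interpolating classifiers? *ICLR*, 2022.

Wu, J., Bartlett, P. L., Telgarsky, M., and Yu, B. Benefits of early stopping in gradient descent for overparameterized logistic regression. *ICML*, 2025.

Xu, D., Ye, Y., and Ruan, C. Understanding the role of importance weighting for deep learning. *ICLR*, 2021.

Zhai, R., Dan, C., Kolter, Z., and Ravikumar, P. Understanding why generalized reweighting does not improve over ERM. *ICLR*, 2023.
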